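\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{The Price of Truthfulness in Multi-Dimensional Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategyproof matching without money when $I$ agents have linear preferences over the features of $J\ge3$ objects of equal capacity. Nash Social Welfare (NSW) is the product of the agents' expected \emph{gains} over a uniformly random assignment. Suppose the best geometric-mean gain is at least $\gamma\in(0,1]$, in units of each agent's mean absolute deviation, and put $\ell=\ln(J/\gamma)$. We construct a strategyproof, symmetric lottery mechanism that, given $\gamma$, comes within a factor $O(\ell)$ of this optimum for any number of agents and features. Conversely, whenever $\gamma\ell\le1/32$, there is a market with two features in which every strategyproof mechanism loses a factor $\Omega(\ell^{1-1/I})$. In that range the bounds match once $I\ge\ln\ell$, and for a stronger, proportional-fairness measure of loss they match for every $I$. For that measure we also determine which guarantees are possible when $\gamma$ is unknown.
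\end{abstract}

\section{Introduction}

Dormitory rooms, course seats and limited product releases are often handed out by lottery. A designer who proposes something more elaborate must show the participants that it beats the lottery, and by how much. Aldridge~\cite{Aldridge} makes this the objective in a market where objects are described by features: an allocation is scored by the product of the agents' gains over a uniformly random assignment.

The mechanism of~\cite{Aldridge} projects agents and objects onto one singular vector and sorts them. Its NSW guarantee needs two margin conditions, and it can be manipulated. Zhou's theorem~\cite{Zhou} excludes a mechanism that is exactly efficient, strategyproof and symmetric, and~\cite{Aldridge} leaves open how close a mechanism with an incentive guarantee can come. We answer this question for the NSW objective of that paper.

\subsection{The Challenge of Measuring Gains}

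Approximating gains is different from approximating utilities. If the lottery gives everyone utility $1$ and the optimum gives everyone $1.01$, then the lottery attains $99\%$ of the optimal utilities and none of the optimal gains. A mechanism cannot afford to discard even a small share of the supply to create incentives. It must also reach every agent, because one agent without a gain makes the product zero. When a few agents have unusual tastes, the others benefit only if those few can be made to give something up.

\subsection{Existing Approaches and Their Limitations}

The closest work is that of Abebe, Cole, Gkatzelis and Hartline~\cite{ACGH}. Their benchmark is the allocation that maximizes the product of gains, and their truthful mechanism gives each agent an $\Omega(2^{-2\sqrt{\log I}})$ fraction of her \emph{utility} in that allocation. The partial allocation mechanism~\cite{CGG} and the recent analysis of Probabilistic Serial~\cite{GTV} also concern utilities. Even a constant-factor guarantee of this kind would not settle our question. In our hard instances, with each agent's worst object valued at zero, the plain lottery already gives everyone a third of her highest possible utility. To our knowledge, no strategyproof matching mechanism was known to approximate the product of gains.

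\subsection{Our Approach}

Both bounds treat redistribution as a revenue problem. In the lower bound, the probability of receiving one disliked object acts as money. Ordinary agents gain only what the mechanism can collect from agents with private tastes. In the upper bound, a random agent's report serves as a price list. About half of the agents buy at these prices plus markups, and the others supply the trades and keep the markups. Each buyer pays by giving up part of her own favorite trade, which has the same value to every buyer after a suitable normalization.

\subsection{Contributions}

Throughout, $J\ge3$ objects have equal capacity, $\gamma\in(0,1]$ is a lower bound on the normalized optimum, and $\ell=\ln(J/\gamma)$. Losses in NSW are measured on the geometric mean.

\begin{enumerate}
\item \textbf{A lower bound with two features} (Theorem~\ref{thm:lower}). If $\gamma\ell\le1/32$, every strategyproof mechanism loses a factor $\Omega(\ell^{1-1/I})$ in NSW and $\Omega(\ell)$ in proportional fairness. Symmetry is not assumed, and the feature matrix can be arbitrarily close to rank one.
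\item \textbf{A mechanism with logarithmic loss} (Theorem~\ref{thm:upper}). Given $\gamma$, a strategyproof, symmetric and individually rational lottery mechanism loses $O(\ell)$ in both measures. The bound does not involve the number of agents, the number of features or the singular values.
\item \textbf{A criterion for unknown $\gamma$} (Theorem~\ref{thm:series}). For nondecreasing $a$, a proportional-fairness loss of $O(a(\ell))$ is attainable at all scales at once if and only if $\sum_n1/a(n)<\infty$.
\end{enumerate}

\section{Related Literature}

\subsection{Cardinal Matching}

Hylland and Zeckhauser~\cite{HZ} introduced lotteries with cardinal utilities and gave an efficient but manipulable pseudo-market. The product of gains is Nash's bargaining objective~\cite{Nash}. Maximizing it over lotteries is a convex program, so the losses studied here are due entirely to incentives. From~\cite{ACGH} we take the idea of serving a random half of the agents and leaving the residual supply to the rest. Table~\ref{tab:comparison} compares the guarantees.

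\subsection{Revenue and Reallocation}

Our lower bound uses the equal-revenue distribution and Myerson's revenue calculation~\cite{Myerson}. Both are standard in auctions, and our contribution is their embedding in a matching market without money. Lu, Teng and Yu~\cite{LTY} found a threshold similar to Theorem~\ref{thm:series} for selling one item with no bound on its value. Blumrosen and Dobzinski~\cite{BD} use some agents' reports to set the prices at which others trade, in markets with money.

\subsection{Scoring Rules and Ascending Prices}

Our first menu rule is a competitive scoring rule in the sense of Kilgour and Gerchak~\cite{KG}. Freeman et al.~\cite{FWVP} connected such rules to fair division. Our second rule raises prices exponentially with demand, following~\cite{AAP,BGN}. The new step is to combine them. The gain from the first rule covers exactly the kind of error that a wrong price list causes in the second (Lemma~\ref{lem:income}).

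\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Work & Quantity approximated & Factor & Strategyproof\\
\midrule
Cole et al.~\cite{CGG} & each utility (with disposal) & $e$ & yes\\
Abebe et al.~\cite{ACGH} & each utility & $O(2^{2\sqrt{\log I}})$ & yes\\
Garg et al.~\cite{GTV} & geometric mean of utilities & $\ln I+1$ & no\\
Aldridge~\cite{Aldridge} & product of gains & under margin conditions & no\\
This work & geometric mean of gains & $O(\ln(J/\gamma))$ & yes\\
\bottomrule
\end{tabular}
\caption{Guarantees relative to Nash benchmarks.}
\label{tab:comparison}
\end{table}

\section{Model and Definitions}

\subsection{The Matching Problem}

A \emph{market} has $I$ agents and $J\ge3$ objects, each of integer capacity $I/J$. In particular $I\ge J$. Unequal capacities can be handled by splitting objects into unit slots, so that $J=I$. Object $j$ has a public feature vector $f_j\in\R^X$. Agent $i$ has a private vector $u_i\in\R^X$ and utilities $U_{ij}=u_i\cdot f_j$.

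\begin{definition}[Allocations and gains]
An allocation is a nonnegative matrix $P=(p_{ij})$ with row sums $1$ and column sums $I/J$. With $o_i=\frac1J\sum_jU_{ij}$, put $\gain_i(P)=\sum_jp_{ij}U_{ij}-o_i$. The allocation is individually rational (IR) if every gain is nonnegative. In that case $\NSW(P)=\prod_i\gain_i(P)$, and otherwise $\NSW(P)=0$.
\end{definition}

Every allocation is a lottery over matchings, by the Birkhoff--von Neumann theorem.

\begin{definition}[Mechanisms]
A mechanism $\mu$ maps reported vectors to an allocation. It is strategyproof if a truthful report maximizes each agent's expected utility, whatever the others report. It is symmetric if equal reports receive equal rows, and IR if its output is IR at every truthful profile.
\end{definition}

\subsection{Gauge Normalization}

For $a,b\in\R^J$ write
\[
\av a=\frac1J\sum_ja_j,\qquad \av{a,b}=\frac1J\sum_ja_jb_j,\qquad \nm a=\av{|a|}.
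\]
Functions, products and inequalities of vectors are coordinatewise. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

\begin{definition}[Types and surplus]
The type of agent $i$ is $v_i=(U_i-o_i)/\nm{U_i-o_i}$. Her normalized gain is $g_i(P)=\av{v_i,Jp_i}=\gain_i(P)/\nm{U_i-o_i}$. The surplus of a profile is
\[
\Gamma=\max_{P\ \mathrm{IR}}\Big(\prod_ig_i(P)\Big)^{1/I}.
\]
If some agent is indifferent among all objects, we set $\Gamma=0$.
\end{definition}

Types lie in $V=\{v:\av v=0,\ \nm v=1\}$. Every $v\in V$ satisfies
\begin{equation}\label{eq:type}
\av{v^+}=\av{v^-}=\tfrac12,\qquad |v|\le J/2.
\end{equation}
Our mechanisms treat a completely indifferent report as a fixed element of $V$. An agent who really is indifferent has gain zero whatever she reports.

\section{Evaluation Criteria and a Lower Bound}

\subsection{Two Measures of Loss}

\begin{definition}[Loss]
At a truthful profile with $\Gamma>0$, let $Q$ be the output of the mechanism. Its NSW loss and its proportional-fairness loss are
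\[
\lambda=\max_{P\ \mathrm{IR}}\Big(\prod_i\frac{\gain_i(P)}{\gain_i(Q)}\Big)^{1/I},
\qquad
\lambda^+=\max_{P\ \mathrm{IR}}\frac1I\sum_i\frac{\gain_i(P)}{\gain_i(Q)}.
\]
Both are infinite if some $\gain_i(Q)\le0$.
\end{definition}

Both measures are invariant under rescaling of utilities, and $\lambda\le\lambda^+$ by the AM--GM inequality. The second is the approximate form of proportional fairness~\cite{Kelly}, applied to gains.

\subsection{A Market with Two Features}\label{sec:hard}

Let $J'=2\lfloor(J-1)/2\rfloor$, so that $J'\ge J/2$. Object $1$ has features $(-1,0)$. There are $J'/2$ objects with features $(0,1)$ and $J'/2$ with features $(0,-1)$. The remaining object, if there is one, has features $(0,0)$.

Fix an integer $1\le d\le I/2$ and put $\beta=d/I$. We consider profiles $u_i=(1,\theta_i)$ with $\theta_i\in(0,1]$ for $i\le d$ and $\theta_i=0$ for $i>d$. For any allocation,
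\[
\gain_i=\theta_iq_i-\pi_i,\qquad\text{where}\quad q_i=\sum_jp_{ij}f_{j2}\in[-1,1],\quad \pi_i=p_{i1}-\frac1J .
\]
Thus $q_i$ acts as a quantity and $\pi_i$ as a payment, and the payments sum to zero. Put
\[
S=\frac1I\sum_i\theta_i,\qquad S_0=\min\Big(S,\frac1J\Big),\qquad T=\frac1I\sum_{i\le d}\pi_i,
\]
where $T$ is evaluated at the output of the mechanism.

\begin{lemma}[Small loss requires revenue]\label{lem:need}
At each such profile, $\Gamma\ge JS_0/16$. If the mechanism gives every agent a positive gain, then $T>0$ and
\[
S_0\le16\,\lambda\,S^\beta T^{1-\beta},\qquad S_0\le32\,\lambda^+T .
\]
\end{lemma}
\begin{proof}
We build a comparison allocation. Take $q_i=1/4$ for $i\le d$ and $q_i=-d/(4(I-d))$ for $i>d$. Take $\pi_i=\frac{S_0}8(\theta_i/S-1)$. Both families sum to zero, $|q_i|\le1/4$, and $-S_0/8\le\pi_i\le1/8$. Set $p_{i1}=1/J+\pi_i$. Set $p_{ij}=1/J+(f_{j2}q_i-\pi_i)/J'$ when $f_{j2}\ne0$, and $p_{ij}=1/J$ for the remaining object. These entries are nonnegative because $J'\ge J/2$. They form an allocation with the stated $q_i$ and $\pi_i$.

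In this allocation agent $i$ gains at least $(\theta_i+S_0)/8$. Since $\nm{U_i-o_i}\le\theta_i+2/J$ and $S_0\le2/J$, her normalized gain is at least $JS_0/16$.

Under the mechanism, the last $I-d$ agents gain $IT$ in total, so $T>0$. The first $d$ agents gain at most $IS$ in total. Applying AM--GM within each group, the geometric-mean gain is at most
\[
(S/\beta)^\beta\,\big(T/(1-\beta)\big)^{1-\beta}\le2S^\beta T^{1-\beta}.
\]
Every gain in the comparison allocation is at least $S_0/8$, which gives the first inequality. The inequality between harmonic and arithmetic means, applied to the last $I-d$ agents, gives $\lambda^+\ge\frac{S_0}{8I}\cdot\frac{(I-d)^2}{IT}\ge\frac{S_0}{32T}$.
\end{proof}

\begin{lemma}[Truthfulness limits revenue]\label{lem:rev}
Let $n\ge1$ be an integer and $\epsilon=2^{-n}$. Draw $\theta_1,\dots,\theta_d$ independently, with $\Pr[\theta_i=1]=\epsilon$ and $\Pr[\theta_i=z]=\epsilon/(2z)$ for $z=2^{-1},\dots,2^{-n}$. Then $\E S=\beta\epsilon(1+n/2)$. If a strategyproof mechanism is IR at all these profiles, then $\E T\le\beta\epsilon$.
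\end{lemma}
\begin{proof}
The formula for $\E S$ is immediate. Fix an agent $i\le d$ and the other reports. Let $q(z)$ and $G(z)$ be her quantity and gain when $\theta_i=z$. Strategyproofness gives $G(2z)-G(z)\ge zq(z)$. For $z<1$ in the support we have $\Pr[\theta_i>z]=\Pr[\theta_i=z]$. Since $G(\epsilon)\ge0$,
\[
\E\,G(\theta_i)=G(\epsilon)+\sum_{z<1}\Pr[\theta_i>z]\big(G(2z)-G(z)\big)\ge\sum_{z<1}\Pr[\theta_i=z]\,zq(z).
\]
Hence $\E\,\pi_i=\E[\theta_iq(\theta_i)-G(\theta_i)]\le\epsilon q(1)\le\epsilon$. Sum over $i\le d$.
\end{proof}

\subsection{The Cost of Strategyproofness}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $J\ge3$ divide $I$. Let $\gamma\in(0,1]$ and $\ell=\ln(J/\gamma)$ satisfy $\gamma\ell\le1/32$. In the market of Section~\ref{sec:hard}, every strategyproof mechanism has a profile with $\Gamma\ge\gamma$ and $\lambda\ge\ell^{1-1/I}/200$. It also has a profile with $\Gamma\ge\gamma$ and $\lambda^+\ge\ell/256$.
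\end{theorem}
\begin{proof}
\emph{Parameters.} We have $\ell>1$ and $e^\ell=J/\gamma\ge96\ell$, so $\ell>6$. Take $d=\lceil I/\ell\rceil$. Then $d\le I/2$ and $1/\ell\le\beta\le1/\ell+1/I$. Use the distribution of Lemma~\ref{lem:rev} with $n=\lfloor\log_2(\beta e^\ell/16)\rfloor\ge2$, and put $\Lambda=1+n/2$. Then
\[
\frac{16\gamma}J\le\beta\epsilon\le\frac{32\gamma}J,
\qquad
\frac\ell4\le\frac12+\frac{\ell-\ln(16\ell)}{2\ln2}\le\Lambda\le\ell .
\]
Every profile in the support has $S_0\ge16\gamma/J$, and so $\Gamma\ge\gamma$ by Lemma~\ref{lem:need}. We may assume that all gains are positive at these profiles, since otherwise both losses are infinite. Lemma~\ref{lem:rev} then gives $\E T\le\E S/\Lambda$.

\emph{Truncation.} We have $\E S=\beta\epsilon\Lambda\le1/J$. Independence and $\theta_i\le1$ give $\operatorname{Var}S\le\E S/I$, so $\E S^2\le2\,\E S/J$. Since $S_0\ge S-JS^2/4$, it follows that $\E S_0\ge\E S/2$.

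\emph{Averaging.} Let $\alpha$ and $\alpha^+$ be the largest values of $\lambda$ and $\lambda^+$ on the finite support. Lemma~\ref{lem:need} and H\"older's inequality give
\[
\tfrac12\E S\le16\alpha\,(\E S)^\beta(\E T)^{1-\beta}\le16\alpha\,\Lambda^{-(1-\beta)}\,\E S .
\]
So $\alpha\ge\ell^{1-\beta}/128\ge\ell^{1-1/I}/200$, using $\ell^{1/\ell}<1.5$. In the same way $\frac12\E S\le32\alpha^+\E S/\Lambda$, so $\alpha^+\ge\ell/256$.
\end{proof}

\begin{remark}[The spectrum does not help]\label{rem:spectrum}
Multiplying the second feature by $c>0$ and dividing each $\theta_i$ by $c$ changes no utility. The columns of the feature matrix are then orthogonal, with lengths $1$ and $c\sqrt{J'}$. So Theorem~\ref{thm:lower} holds for any prescribed ratio $\sigma_2/\sigma_1\in(0,1]$ of singular values.
\end{remark}

\section{Proposed Methodology}

Fix any market and any $\gamma\in(0,1]$. Put
\[
\ell=\ln(J/\gamma),\qquad L=4\ell,\qquad \eta=\gamma/J .
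\]
Then $\ell>1$, $\eta\le1/3$ and $J/\eta\le e^{2\ell}$.

\subsection{Payments Without Money}

A \emph{contract} is a pair $(x,\tau)\in\R^J\times\R$. Its value to type $v$ is $\av{v,x}-\tau$. A \emph{menu} is a set of contracts. Algorithm~\ref{alg:main} turns a rule for generating menus into a mechanism. It settles the payment $\tau$ in units of $\sgn(v)$, which is worth exactly $1$ to type $v$ and at most $1$ to any other type. A bar denotes an average over $t=1,\dots,m$.

\begin{algorithm}[h]
\caption{Matching by menus}\label{alg:main}
\begin{algorithmic}[1]
\Require Reported types; a menu rule that uses $n_0\in\{1,2\}$ references
\Ensure An allocation (the mechanism is its average over the random order)
\State Order the agents uniformly at random and set $m=\lfloor(I-n_0)/2\rfloor$
\State Call the first $n_0$ agents \emph{references}, the next $m$ \emph{buyers}, and the next $m$ \emph{sellers}
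\For{$t=1,\dots,m$}
\State Form the menu $\mathcal M_t$ from the reports of the references and of the earlier buyers
\State Let $(x_t,\tau_t)\in\mathcal M_t$ be a best contract for the type $v$ reported by buyer $t$
\State Set $z_t=x_t+(L-\tau_t)\sgn(v)$ and give buyer $t$ the row $\frac1J\big(1+\frac{z_t-\av{z_t}}{6L}\big)$
\EndFor
\State Give each seller the row $\frac1J\big(1-\frac{\bar z-\av{\bar z}}{6L}\big)$, and every other agent the uniform row
\end{algorithmic}
\end{algorithm}

Ties are broken using only the menu and the reported type. A menu rule is \emph{bounded} if, for all reports, best contracts exist and the chosen ones satisfy
\begin{equation}\label{eq:bounded}
x_t\ge-L,\qquad\av{x_t}\le L,\qquad\bar x\le L,\qquad|\tau_t|\le L .
\end{equation}
A \emph{run} is the ordered list of references and buyers. We write $\E_i$ for expectation over a uniformly random run that does not contain $i$. We write $h_t(v)$ for the best value that type $v$ can obtain from $\mathcal M_t$.

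\begin{lemma}[Settlement]\label{lem:settle}
With a bounded menu rule, Algorithm~\ref{alg:main} is feasible, strategyproof, symmetric and IR. The normalized gain of agent $i$ is at least
\begin{equation}\label{eq:adv}
\frac m{6LI}\;\E_i\Big[\frac1m\sum_t\big(h_t(v_i)-\av{v_i,x_t}+\tau_t\big)\Big],
\end{equation}
and every summand is nonnegative.
\end{lemma}
\begin{proof}
By~\eqref{eq:bounded}, $z_t\ge-3L$, $\av{z_t}\le3L$, $\bar z\le3L$ and $\av{\bar z}\ge-3L$. So all entries are nonnegative. Rows sum to one, and the changes for buyers and sellers cancel in each column. Symmetry follows from the random order.

Fix the order. The report of an agent who is not a buyer does not affect her own row. Suppose buyer $t$ has type $v$, reports $v'$ and is assigned $(x',\tau')$. Since $\av v=0$, her normalized gain multiplied by $6L$ is
\[
\av{v,x'}+(L-\tau')\av{v,\sgn v'}\le\av{v,x'}-\tau'+L\le h_t(v)+L .
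\]
Equality holds when $v'=v$, and her menu does not depend on her report. This proves strategyproofness.

Agent $i$ is buyer $t$ with probability $1/I$. The agents before her are then a uniformly random list of other agents, so her conditional gain is $(\E_i[h_t(v_i)]+L)/(6L)$. She is a seller with probability $m/I$. Her conditional gain is then $-\E_i\av{v_i,\bar z}/(6L)$, and $\av{v_i,z_t}\le\av{v_i,x_t}-\tau_t+L$. Adding these contributions gives~\eqref{eq:adv}. Each summand is nonnegative because $(x_t,\tau_t)\in\mathcal M_t$.
\end{proof}

We call the expectation in~\eqref{eq:adv} the \emph{advantage} of agent $i$ under the rule.

\subsection{Rule A: Gains from Disagreement}

Let $\psi(a)=\int_0^{|a|}\ln(1+z/\eta)\,dz$. This function is convex, with $\psi''(a)=1/(|a|+\eta)$. Its Bregman divergence is
\begin{equation}\label{eq:D}
D(a,c)=\psi(a)-\psi(c)-\psi'(c)(a-c)=\int_c^a\frac{a-z}{|z|+\eta}\,dz\ \ge0,
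\end{equation}
with equality only if $a=c$.

\begin{definition}[Rule A]
There is one reference, of reported type $b$. Every menu consists of the contracts $(x^v,\tau^v)$ for $v\in V$, where
\[
x^v=\psi'(v-b),\qquad\tau^v=\av{v,x^v}-\av{\psi(v-b)} .
\]
\end{definition}

The contract indexed by $v'$ has value $\av{\psi(v-b)}-\av{D(v-b,v'-b)}$ to type $v$. So each type chooses its own contract. By~\eqref{eq:type}, $|x^v|\le\ln(1+J/\eta)\le L$. Since $0\le\psi(a)\le a\psi'(a)$, we have $-L\le\av{b,x^v}\le\tau^v\le\av{v,x^v}\le L$. Rule A is therefore bounded, and its advantage is
\[
A_i=\E\,\av{D(v_i-v_r,\ v_{r'}-v_r)},
\]
where $(r,r')$ is a uniformly random ordered pair of distinct agents other than $i$. Put
\[
\delta_i=\frac1{I-1}\sum_{k\ne i}\nm{v_i-v_k}.
\]

\begin{lemma}[Dispersion]\label{lem:disp}
Suppose $\Gamma\ge\gamma$. For every agent $i$ and allocation $P$,
\[
\sum_kg_k(P)\le J(I-1)\delta_i\qquad\text{and}\qquad\eta\le\delta_i\le16A_i .
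\]
\end{lemma}
\begin{proof}
Since $\sum_k\av{v_i,Jp_k}=I\av{v_i}=0$, we have $\sum_kg_k(P)=\sum_k\av{v_k-v_i,Jp_k}\le J(I-1)\delta_i$. At the NSW optimum, AM--GM gives $\gamma\le J\delta_i$, that is, $\eta\le\delta_i$.

Fix an object, and let $a$ and $a'$ be the corresponding coordinates of $v_i-v_r$ and $v_i-v_{r'}$. The pairs $(r,r')$ and $(r',r)$ contribute $D(a,a-a')$ and $D(a',a'-a)$. Suppose without loss of generality that $|a'|\ge|a|$. The interval of integration for $D(a,a-a')$ lies in $[-2|a'|,2|a'|]$, so
\[
D(a,a-a')\ge\frac{|a'|^2}{2(2|a'|+\eta)}\ge\frac{2|a'|-\eta}8\ge\frac{|a|+|a'|-\eta}8 .
\]
Averaging over objects and pairs gives $2A_i\ge(2\delta_i-\eta)/8\ge\delta_i/8$.
\end{proof}

Under Rule A every probability is at most $2/J$. The optimum may give an agent one object almost surely, and a second rule is needed for such concentrated trades.

\subsection{Rule B: Ascending Markups}

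\begin{definition}[Rule B]
There are two references $r,r'$. Put $b=v_r$ and $y_0=|v_{r'}-v_r|+\eta$. The menu $\mathcal M_t$ consists of all $(x,\tau)$ with $x\ge0$, $0\le\tau\le L$ and
\begin{equation}\label{eq:menu}
\av{b,x}+m\av{y_{t-1},\,e^{x/m}-1}+\eta\big(e^{\av x}-1\big)\le\tau .
\end{equation}
After buyer $t$ chooses, set $y_t=y_{t-1}e^{x_t/m}$.
\end{definition}

The three terms of~\eqref{eq:menu} are a base price, a markup that rises as an object is sold, and a fee that rises with the size of the order. Write
\[
y=y_m=y_0e^{\bar x},\qquad\phi_t=\eta e^{\av{x_t}},\qquad R=\av y+\bar\phi,\qquad H_i=\frac1m\sum_th_t(v_i).
\]
Every menu contains $(0,0)$, so $H_i\ge0$. The markup paid by buyer $t$ is $m\av{y_t-y_{t-1}}$. Averaging~\eqref{eq:menu} over the buyers therefore gives
\begin{equation}\label{eq:sum}
\av{b,\bar x}+\av{y-y_0}+(\bar\phi-\eta)\le\bar\tau\le L .
\end{equation}

\begin{lemma}[Boundedness]\label{lem:bdd}
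Rule B is bounded, and $R\le\frac32L+3$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:cap}
a\ge0\ \text{ and }\ \eta(e^a-1)\le J(L+a/2)\quad\Longrightarrow\quad a\le L .
\end{equation}
The function $\eta(e^a-1)-J(L+a/2)$ is convex and negative at $0$. It is positive at $L$, because $J/\eta\le e^{2\ell}$ and $e^{4\ell}-1>6\ell e^{2\ell}$ for $\ell\ge1$. This proves~\eqref{eq:cap}.

By~\eqref{eq:type}, any contract in a menu has $\av{b,x}\ge-J\av x/2$. So~\eqref{eq:menu} and~\eqref{eq:cap} give $\av x\le L$. The menus are thus compact, and best contracts exist.

Next let $a=\max_j\bar x_j$. Then $\av{b,\bar x}\ge-a/2$ and $\av{y-y_0}\ge\eta(e^a-1)/J$. So~\eqref{eq:sum} and~\eqref{eq:cap} give $\bar x\le L$. Finally,~\eqref{eq:sum} gives $R\le\frac32L+\av{y_0}+\eta\le\frac32L+2+2\eta$.
\end{proof}

Let $B_i=\E_i[H_i+\bar\tau-\av{v_i,\bar x}]$ be the advantage under Rule B. A seller collects the markups and fees, but she loses on objects that $b$ underprices relative to her own type. The next lemma shows that Rule A covers this loss.

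\begin{lemma}[Sellers' income]\label{lem:income}
If $\Gamma\ge\gamma$, then $\E_i[H_i+R/2]\le B_i+A_i+5\delta_i$.
\end{lemma}
\begin{proof}
We claim that for real $a,c$ and $s\ge0$,
\begin{equation}\label{eq:young}
as\le D(a,c)+|a|+\tfrac12(|c|+\eta)e^s .
\end{equation}
This is clear if $a\le0$. Let $a>0$ and $w=|c|+\eta$. Maximizing over all real $s$ gives $as-\frac12we^s\le a\ln(2a/w)-a\le a\ln(a/w)$. If $a\le w$, this is at most zero. Otherwise~\eqref{eq:D} gives
\[
D(a,c)\ge\int_{|c|}^a\frac{a-z}{z+\eta}\,dz=(a+\eta)\ln\frac{a+\eta}w-(a-|c|)\ge a\ln\frac aw-a .
\]
This proves the claim.

Apply~\eqref{eq:young} coordinatewise with $a=v_i-v_r$, $c=v_{r'}-v_r$ and $s=\bar x$. Its last term becomes $y/2$. Together with~\eqref{eq:sum}, this yields
\begin{align*}
\bar\tau-\av{v_i,\bar x}
&\ge R-\av{y_0}-\eta-\av{v_i-b,\bar x}\\
&\ge R/2-\av{D(v_i-v_r,v_{r'}-v_r)}-\nm{v_i-v_r}-\nm{v_{r'}-v_r}-2\eta .
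\end{align*}
Under $\E_i$, the four subtracted terms are at most $A_i$, $\delta_i$, $2\delta_i$ and $2\delta_i$. The last two bounds use the triangle inequality and Lemma~\ref{lem:disp}.
\end{proof}

\subsection{Comparison with an Arbitrary Allocation}

In this subsection $I\ge4$, so that $m=\lfloor(I-2)/2\rfloor$ satisfies
\begin{equation}\label{eq:m}
m\ge I/5,\qquad m\ge(I-2)/3,\qquad I-m-2\ge I/4 .
\end{equation}
Fix an allocation $P$ in which every $g_k=g_k(P)$ is positive. Put $\xi_k=Jp_k$. Then $0\le\xi_k\le J$, $\av{\xi_k}=1$, and $\sum_k\xi_k$ is the constant vector $I$. For a run of Rule B, define
\[
c_k=\av{b,\xi_k},\qquad\kappa_k=c_k^++2\av{y,\xi_k}+2\eta,\qquad C=\frac1I\sum_kc_k^+,\qquad K=\frac1I\sum_k\kappa_k .
\]
The number $\kappa_k$ bounds the unit price of $\xi_k$ throughout the run. We have
\begin{equation}\label{eq:K}
0<K=C+2\av y+2\eta\le C+2R .
\end{equation}

\begin{lemma}[Buying one's share]\label{lem:buy}
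In every run and for every agent $i$, $\ g_i\le(1+\kappa_i/K)(5H_i+K)$.
\end{lemma}
\begin{proof}
Let $\rho=1/(5+\kappa_i/L)$. Then $\rho\kappa_i\le L$ and $\av{\rho\xi_i}\le1$. Also $\rho\xi_i/m\le J/(5m)\le1$ by~\eqref{eq:m}. Since $e^a-1\le2a$ on $[0,1]$ and $y_{t-1}\le y$, the contract $(\rho\xi_i,\rho\kappa_i)$ lies in every menu. Hence $H_i\ge\rho(g_i-\kappa_i)$, that is,
\[
g_i\le(5+\kappa_i/L)H_i+\kappa_i .
\]
We have $C\le\av{b^+}=1/2$. So~\eqref{eq:K} and Lemma~\ref{lem:bdd} give $K\le3L+7\le5L$. Now use $\kappa_i/L\le5\kappa_i/K$ and $\kappa_i\le(1+\kappa_i/K)K$.
\end{proof}

\begin{lemma}[Revenue covers the average price]\label{lem:cover}
For every agent $i$, $\ \E_i[K]\le5\,\E_i[R]+\delta_i$.
\end{lemma}
\begin{proof}
Suppose agent $k$ is buyer $t$. The derivative of the left side of~\eqref{eq:menu} at $x_t$ in direction $\xi_k$ is $c_k+\av{y_t,\xi_k}+\phi_t$. If it were negative, she could add a small multiple of $\xi_k$ without changing $\tau_t$. That would improve her contract, because $g_k>0$. Hence $c_k^-\le\av{y,\xi_k}+\phi_t$. Summing over the buyers,
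\begin{equation}\label{eq:donor}
\sum_{k\text{ a buyer}}c_k^-\le I\av y+m\bar\phi\le IR .
\end{equation}

Since $\sum_kc_k=I\av b=0$, we also have $C=\frac1I\sum_kc_k^-$. Under $\E_i$, condition on the first reference $r$, which fixes all the $c_k$. The term $k=r$ vanishes, because $c_r=g_r>0$. For $k=i$, the identity $c_i=g_i-\av{v_i-v_r,\xi_i}$ gives $c_i^-\le J\nm{v_i-v_r}$. Every other agent is a buyer with probability $m/(I-2)\ge1/3$. So~\eqref{eq:donor} and $J\le I$ give
\[
C\le3\,\E_i[R\mid r]+\nm{v_i-v_r}.
\]
Average over $r$ and apply~\eqref{eq:K}.
\end{proof}

\subsection{Welfare Guarantees}

Let $\mu_\gamma$ run Algorithm~\ref{alg:main} with Rule A or Rule B, each with probability $1/2$. When $I=3$, it uses Rule A only.

\begin{theorem}[Upper bound]\label{thm:upper}
In every market with $J\ge3$ objects of equal capacity, and for every $\gamma\in(0,1]$, the mechanism $\mu_\gamma$ is strategyproof, symmetric and IR. At every profile with $\Gamma\ge\gamma$,
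\[
\lambda\le\lambda^+\le10^6\ln(J/\gamma).
\]
\end{theorem}
\begin{proof}
The three properties follow from Lemma~\ref{lem:settle}, as they are preserved by mixing. Let $G_i$ be the normalized gain of agent $i$ under $\mu_\gamma$. It is positive by Lemmas~\ref{lem:settle} and~\ref{lem:disp}. It suffices to bound $\frac1I\sum_ig_i/G_i$ for allocations $P$ with all $g_i>0$. Indeed, any IR allocation is a limit of its mixtures with the NSW optimum.

If $I=3$, then $J=3$. Lemmas~\ref{lem:settle} and~\ref{lem:disp} give $G_i\ge A_i/(18L)\ge\delta_i/(288L)$ and $g_i\le6\delta_i$. So every ratio is at most $1728L$.

Now let $I\ge4$, and put $Z_i=5H_i+K$. Jensen's inequality and Lemma~\ref{lem:buy} give
\[
\sum_i\frac{g_i}{\E_iZ_i}\le\sum_i\E_i\Big[\frac{g_i}{Z_i}\Big]\le I+\sum_i\E_i\Big[\frac{\kappa_i}K\Big].
\]
By~\eqref{eq:m}, a uniformly random run omits $i$ with probability at least $1/4$. So $\E_i[\kappa_i/K]$ is at most four times the unconditional expectation. In every run $\sum_i\kappa_i/K=I$. Therefore
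\begin{equation}\label{eq:five}
\sum_i\frac{g_i}{\E_iZ_i}\le5I .
\end{equation}

Lemmas~\ref{lem:cover}, \ref{lem:income} and~\ref{lem:disp}, in that order, give
\[
\E_iZ_i\le10\,\E_i[H_i+R/2]+\delta_i\le10B_i+10A_i+51\delta_i\le10B_i+826A_i .
\]
The fraction of buyers is at least $1/4$ under Rule A and at least $1/5$ under Rule B. So Lemma~\ref{lem:settle} gives $G_i\ge A_i/(48L)+B_i/(60L)$, with both terms nonnegative. Hence $\E_iZ_i\le40000\,L\,G_i$. By~\eqref{eq:five}, $\frac1I\sum_ig_i/G_i\le200000\,L<10^6\ell$.
\end{proof}

\begin{remark}[In terms of the margin]
In~\cite{Aldridge}, preference vectors have unit length and $\gamma_0$ denotes the smallest gain at the NSW optimum. Then $\nm{U_i-o_i}\le\av{U_i^2}^{1/2}\le\sigma_1/\sqrt J$, so $\Gamma\ge\gamma_0\sqrt J/\sigma_1$. Given $\gamma_0>0$, the loss is thus $O(\ln(J+\sigma_1/\gamma_0))$. No condition on $\sigma_2$ or on the projected gains is needed.
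\end{remark}

\section{Discussion and Extensions}

\subsection{When the Surplus Is Unknown}

For a profile with $\Gamma>0$, put $\ell_\Gamma=\ln\big(J/\min(\Gamma,1)\big)$.

\begin{theorem}[Series criterion]\label{thm:series}
For a nondecreasing function $a:[1,\infty)\to[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item $\sum_{n\ge1}1/a(n)<\infty$.
\item There is a constant $M$ such that every market has a strategyproof mechanism with $\lambda^+\le M\,a(\ell_\Gamma)$ at all profiles with $\Gamma>0$.
\end{enumerate}
When these hold, the mechanism can be taken symmetric and IR.
\end{theorem}
\begin{proof}
Assume (1). For $n\ge1$, put $\omega_n=2^n/a(2^{n-1})$ and $\gamma_n=\min(1,Je^{-2^n})$. By Cauchy condensation, $W=\sum_n\omega_n$ is finite. Run $\mu_{\gamma_n}$ with probability $\omega_n/W$. Given a profile, choose $n$ with $2^{n-1}\le\ell_\Gamma<2^n$. Then $\gamma_n\le\Gamma$ and $\ln(J/\gamma_n)=2^n$. All other components are IR, so Theorem~\ref{thm:upper} gives
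\[
\lambda^+\le10^6\,2^nW/\omega_n\le10^6\,W\,a(\ell_\Gamma).
\]

Assume (2). Use the market of Section~\ref{sec:hard} with $I=J=3$ and $d=1$. Let $T_k$ be the value of $T$ when $\theta_1=2^{-k}$, for $k\ge0$. Here $S_0=2^{-k}/3$, so $\Gamma\ge2^{-k}/16$ and $\ell_\Gamma\le k+4$. Lemma~\ref{lem:need} gives $T_k\ge2^{-k}/(96M\,a(k+4))$. For every $n$, Lemma~\ref{lem:rev} gives $\sum_{k=1}^n2^{k-1}T_k\le1/3$. Hence $\sum_{k\ge1}1/a(k+4)\le64M$.
\end{proof}

For example, a single mechanism achieves $\lambda\le\lambda^+=O(\ell_\Gamma\ln^2(2+\ell_\Gamma))$ at every profile with positive surplus. The bound $\lambda^+=O(\ell_\Gamma\ln(2+\ell_\Gamma))$ is impossible in general.

\subsection{When Is Truthfulness Free?}

\begin{proposition}
If $X=1$, a strategyproof and symmetric mechanism maximizes NSW at every profile.
\end{proposition}
\begin{proof}
If $n$ agents report a positive weight, give them equal shares of the $n$ slots with the highest feature. Divide the other slots equally among the remaining agents. An agent gains at least zero in her own group and at most zero in the other, so the mechanism is strategyproof. For optimality we may assume that no $u_i$ is zero. In any allocation, the sum of $\gain_i/|u_i|$ is the same for the two groups. The mechanism maximizes this sum and splits it equally within each group. By AM--GM it maximizes the product.
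\end{proof}

One feature therefore costs nothing. By Remark~\ref{rem:spectrum}, a second feature of any magnitude already produces the lower bound. By Theorem~\ref{thm:upper}, the loss stays $O(\ell)$ however many features are added.

\section{Conclusion}

We asked how much of the optimal gain over a random assignment a strategyproof mechanism can keep. For equal capacities, surplus at least $\gamma$ and $\gamma\ell\le1/32$, the best worst-case proportional-fairness loss is $\Theta(\ell)$, where $\ell=\ln(J/\gamma)$. The same holds for NSW once $I\ge\ln\ell$. In this range the guarantee can be freed of spectral assumptions and made strategyproof at a logarithmic cost, and that cost cannot be avoided.

\subsection{Limitations and Future Work}

Our guarantees concern expected utilities, and the constants are far from optimized. Rule B solves a convex program exactly for each buyer. It is slower than a sort, and we do not analyze finite-precision effects on incentives. For NSW the two bounds differ by a factor of order $\ell^{1/I}$, which matters only in very small markets. The lower bound does not cover $\gamma\ell>1/32$. It also does not address the narrower class of profiles that satisfy both margin conditions of~\cite{Aldridge}. Finally, our bound controls the average ratio of gains. It remains open whether every individual agent can be guaranteed an inverse-polylogarithmic share of her gain at the NSW optimum.

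\begin{thebibliography}{99}
\bibitem{ACGH} R.~Abebe, R.~Cole, V.~Gkatzelis and J.~D. Hartline. A truthful cardinal mechanism for one-sided matching. \emph{SODA}, 2020. arXiv:1903.07797.
\bibitem{Aldridge} I.~Aldridge. Multi-dimensional matching. arXiv:2609.29958, 2026.
\bibitem{AAP} B.~Awerbuch, Y.~Azar and S.~Plotkin. Throughput-competitive on-line routing. \emph{FOCS}, 1993.
\bibitem{BGN} Y.~Bartal, R.~Gonen and N.~Nisan. Incentive compatible multi unit combinatorial auctions. \emph{TARK}, 2003.
\bibitem{BD} L.~Blumrosen and S.~Dobzinski. Reallocation mechanisms. \emph{EC}, 2014.
\bibitem{CGG} R.~Cole, V.~Gkatzelis and G.~Goel. Mechanism design for fair division: allocating divisible items without payments. \emph{EC}, 2013.
\bibitem{FWVP} R.~Freeman, J.~Witkowski, J.~Wortman Vaughan and D.~M. Pennock. An equivalence between fair division and wagering mechanisms. \emph{Management Science} 70(10), 2024.
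\bibitem{GTV} J.~Garg, Y.~Tao and L.~A. V\'egh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359.
\bibitem{HZ} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy} 87(2), 1979.
\bibitem{Kelly} F.~Kelly. Charging and rate control for elastic traffic. \emph{European Transactions on Telecommunications} 8(1), 1997.
\bibitem{KG} D.~M. Kilgour and Y.~Gerchak. Elicitation of probabilities using competitive scoring rules. \emph{Decision Analysis} 1(2), 2004.
\bibitem{LTY} P.~Lu, S.-H. Teng and C.~Yu. Truthful auctions with optimal profit. \emph{WINE}, 2006.
\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6(1), 1981.
\bibitem{Nash} J.~F. Nash. The bargaining problem. \emph{Econometrica} 18(2), 1950.
\bibitem{Zhou} L.~Zhou. On a conjecture by Gale about one-sided matching problems. \emph{Journal of Economic Theory} 52(1), 1990.
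\end{thebibliography}

\end{document}
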